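# Monotone operators generated by weakly continuous skew-symmetric bifunctions in a reflexive Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized equilibrium problem on a closed convex set $K$ involves a bifunction $\xi$ that is skew-symmetric, convex in its first variable, and sequentially weakly continuous. It acts only through a maximal monotone operator. In a real reflexive Banach space, we determine which operators arise when $K$ is bounded and when $K$ is the whole space. For bounded $K$, the condition is that for each $\varepsilon>0$ a single finite set of functionals meets the $\varepsilon$-enlargement of the operator at every point of $K$. On the whole space, the operators are exactly the everywhere defined compact ones. In both cases $\xi$ can be chosen antisymmetric and convex-concave. We also prove that every completely continuous monotone mapping on a reflexive space can be approximated, uniformly on bounded sets, by smooth finite-dimensional monotone mappings. No approximation property is needed. On other unbounded sets we settle the case of uniformly continuous mappings, and we show that in general representability on bounded subsets does not imply representability on $K$.

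**Keywords:** generalized equilibrium problem; skew-symmetric bifunction; maximal monotone operator; Fitzpatrick function; saddle function; approximation property

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, $B_r$ is its closed ball of radius $r$ about $0$, and $K\subset X$ is nonempty, closed and convex, with normal cone $N_K$. Unless stated otherwise, weak continuity and weak semicontinuity are meant sequentially. By the Eberlein–Šmulian theorem, this is the same as requiring them on bounded sets. A mapping is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. An operator, possibly set-valued, is *compact* if it takes bounded sets to relatively norm compact sets.

Given $G,\xi:K\times K\to\mathbf R$, the generalized equilibrium problem (GEP) asks for $x\in K$ with

$$G(x,y)+\xi(y,x)-\xi(x,x)\ge0\quad\text{for all }y\in K.\tag{1.1}$$

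The case $\xi=0$ is the equilibrium problem of Blum and Oettli [1]. Farid, Irfan, Khan and Khan [2] study GEP (1.1) by a hybrid gradient projection method. They assume that $\xi$ is jointly weakly continuous, convex in its first variable, and skew-symmetric in the sense of Antipin [3]:

$$\xi(x,x)-\xi(x,y)+\xi(y,y)-\xi(y,x)\ge0\quad\text{for all }x,y\in K.\tag{1.2}$$

We call such a bifunction *admissible* on $K$. It generates the operator

$$A_\xi x=\{c\in X^*:\xi(y,x)-\xi(x,x)\ge\langle y-x,c\rangle\text{ for all }y\in K\},\qquad x\in K,\tag{1.3}$$

with $A_\xi x=\emptyset$ outside $K$. The solutions of (1.1), its resolvents, and the iterates of [2] depend on $\xi$ only through $A_\xi$ (Remark 2.1). To know what the term $\xi$ can model, one must therefore answer the following question.

*Which monotone operators are of the form $A_\xi$ with $\xi$ admissible?*

For smooth potential operators the answer is suggested by a classical theorem. A functional on $X$ whose derivative is uniformly continuous on bounded sets is weakly continuous exactly when the derivative is completely continuous; see Vainberg [4]. For recent work on completely continuous operators from $X$ to $X^*$, see [5].

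In 1985, Krauss [6] represented arbitrary maximal monotone operators by antisymmetric saddle functions. These functions may be infinite or discontinuous. Fitzpatrick [7] then gave a representation by convex functions on $X\times X^*$. Later, Aoyama, Kimura and Takahashi [8] and Hadjisavvas and Khatibzadeh [9] developed the correspondence between monotone bifunctions and maximal monotone operators. We know of no earlier characterization of the operators that admit a jointly continuous representation, even on compact convex subsets of $\mathbf R^n$.

We answer the question for every bounded $K$ (Theorem 3.1) and for $K=X$ (Theorem 3.2). The operators may be set-valued and need not have a potential, and a bounded $K$ may have empty interior. The main tool is an insertion theorem for saddle functions (Theorem 2.1).

The same tool gives an approximation theorem. Schauder's finite-dimensional approximation of a compact mapping need not preserve monotonicity. The Galerkin mappings $P^*SP$ preserve it, but they require finite-rank operators $P$ that approximate the identity. Theorem 3.3 shows that completely continuous monotone mappings have finite-dimensional monotone approximations in every reflexive space. For a linear mapping, the Lipschitz constants of the approximations can be kept bounded exactly when the mapping is a norm limit of finite-rank operators.

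We deduce that, for bounded $K$, every $G$ allowed in [2] can be replaced by an admissible $\xi$ if and only if $K$ is a polytope (Corollary 3.1). For unbounded $K\ne X$ we give a criterion only for mappings that are uniformly continuous on bounded sets (Corollary 3.2). These include the inverse strongly monotone mappings of [2]. Example 3.2 shows that the general unbounded case does not reduce to the bounded one.

## 2 Preliminaries

For $x,y\in K$ and $t\in[0,1]$ we write $x_t=x+t(y-x)$. Operators are identified with their graphs. The following conditions are those imposed on $G$ in [2].

**Assumption 2.1** The function $F:K\times K\to\mathbf R$ satisfies, for all $x,y\in K$:

(i) $F(x,x)=0$;

(ii) $F(x,y)+F(y,x)\le0$;

(iii) $F(\cdot,y)$ is weakly upper semicontinuous;

(iv) $F(x,\cdot)$ is convex and lower semicontinuous.

For any $F:K\times K\to\mathbf R$, put

$$A[F]=\{(x,c)\in K\times X^*:F(x,y)\ge\langle y-x,c\rangle\text{ for all }y\in K\}.$$

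This operator is monotone whenever (ii) holds. If $\xi$ is admissible, then $F_\xi(x,y)=\xi(y,x)-\xi(x,x)$ is weakly continuous and satisfies Assumption 2.1, and $A_\xi=A[F_\xi]$.

**Lemma 2.1** ([8, 9]) *If $F$ satisfies Assumption 2.1, then $A[F]$ is maximal monotone.*

In [8] the norm is also assumed smooth and strictly convex. Every reflexive space has such an equivalent norm, and the statement does not depend on the norm.

**Lemma 2.2** ([10], Section 2.4) *Let $f:X\to\mathbf R\cup\{+\infty\}$ be convex and lower semicontinuous, let $f(x)<\infty$, and let $\varepsilon>0$. Then the set*

$$\partial_\varepsilon f(x)=\{c\in X^*:\langle y-x,c\rangle\le f(y)-f(x)+\varepsilon\text{ for all }y\in X\}$$

*is nonempty, and for every $h\in X$,*

$$\sup_{c\in\partial_\varepsilon f(x)}\langle h,c\rangle=\inf_{s>0}\frac{f(x+sh)-f(x)+\varepsilon}{s}.$$

We write $\partial_\varepsilon F(x)$ for this set when $f$ is $F(x,\cdot)$, extended by $+\infty$ outside $K$.

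For a maximal monotone operator $A$, define

$$\Phi_A(x,c)=\sup_{(z,a)\in A}\langle x-z,a-c\rangle,\qquad x\in X,\ c\in X^*.\tag{2.1}$$

The convex function $\Phi_A(x,c)+\langle x,c\rangle$ is the Fitzpatrick function [7]. The set $\{c:\Phi_A(x,c)\le\varepsilon\}$ is the $\varepsilon$-enlargement of $A$ at $x$ [11].

By maximality, $\Phi_A\ge0$, with equality exactly on $A$. Each $\Phi_A(\cdot,c)$ is a supremum of continuous affine functions. If $K$ is bounded and contains $\operatorname{dom}A$, then

$$\Phi_A(x,c)\le\Phi_A(x,c')+\|c-c'\|\operatorname{diam}K\quad\text{for }x\in K.\tag{2.2}$$

Part (i) of the next lemma is due to Burachik and Svaiter [11].

**Lemma 2.3** *Let $A$ be maximal monotone.*

(i) *For $x,y\in X$ and $c,d\in X^*$,*

$$\langle y-x,c-d\rangle\le\Big(\sqrt{\Phi_A(x,c)}+\sqrt{\Phi_A(y,d)}\Big)^2.$$

(ii) *If $A=A[F]$, where $F$ satisfies Assumption 2.1, then $\Phi_A(x,c)\le\varepsilon$ for $x\in K$ and $c\in\partial_\varepsilon F(x)$.*

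*Proof* (i) Evaluate the Fitzpatrick function at $\theta(x,c)+(1-\theta)(y,d)$, where $0<\theta<1$. Its convexity and the inequality $\Phi_A\ge0$ give

$$0\le\theta\Phi_A(x,c)+(1-\theta)\Phi_A(y,d)+\theta(1-\theta)\langle x-y,c-d\rangle.$$

Divide by $\theta(1-\theta)$ and optimize in $\theta$.

(ii) For $(z,a)\in A$ we have $\langle x-z,a-c\rangle\le F(z,x)+F(x,z)+\varepsilon\le\varepsilon$. □

To a maximal monotone operator $A$ we attach the function

$$u_A(x,y)=\inf\Big\{\langle y-x,c\rangle+\frac{\Phi_A(x_t,c)}t:\ 0<t\le1,\ c\in X^*\Big\},\qquad x,y\in K.\tag{2.3}$$

**Lemma 2.4** *If $F$ satisfies Assumption 2.1 and $A=A[F]$, then*

$$u_A(x,y)=\lim_{s\downarrow0}\frac{F(x,x_s)}s\quad\text{for all }x,y\in K.$$

*Proof* By convexity, the limit exists in $[-\infty,\infty)$ and is the infimum of the quotients.

Let $0<t<s\le1$ and $c\in\partial_\varepsilon F(x_t)$. By Lemma 2.3(ii),

$$u_A(x,y)\le\langle y-x,c\rangle+\frac\varepsilon t\le\frac{F(x_t,x_s)+\varepsilon}{s-t}+\frac\varepsilon t.$$

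Letting $\varepsilon\to0$ and then $t\to0$ gives $u_A(x,y)\le F(x,x_s)/s$.

Conversely, let $r$ be a real number below the limit. For every $\varepsilon>0$, Lemma 2.2 provides $c\in\partial_\varepsilon F(x)$ with $\langle y-x,c\rangle>r$. By Lemma 2.3, for all $t\in(0,1]$ and $d\in X^*$,

$$r\le\langle y-x,d\rangle+\frac1t\Big(\sqrt\varepsilon+\sqrt{\Phi_A(x_t,d)}\Big)^2.$$

Letting $\varepsilon\to0$ gives $r\le u_A(x,y)$. □

**Remark 2.1** Let $G(x,\cdot)$ be convex and $G(x,x)=0$. Then $x$ solves (1.1) exactly when

$$\lim_{s\downarrow0}\frac{G(x,x_s)+F_\xi(x,x_s)}s\ge0\quad\text{for all }y\in K.$$

By Lemma 2.4, two admissible bifunctions with the same operator give the same solutions for every such $G$. They also give the same resolvents in [2], because a resolvent is defined by adding to $G$ a term that is affine in $y$ and vanishes at $y=x$.

**Lemma 2.5** ([12, 13]) *Let $u\le v$ be real functions on a compact Hausdorff space, with $u$ upper semicontinuous and $v$ lower semicontinuous. Then $u\le w\le v$ for some continuous $w$.*

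**Lemma 2.6** ([14]) *For reflexive $X$, every continuous linear functional on the space of compact linear operators from $X$ to $X^*$ has the form $T\mapsto\sum_i\langle y_i,Tx_i\rangle$, where $\sum_i\|x_i\|\|y_i\|<\infty$.*

A *skew saddle function* on a convex set is a real function $H$ such that $H(x,y)=-H(y,x)$ and $H(x,\cdot)$ is convex. A skew saddle function $g$ on $X$ is *cylindrical* if

$$g(x,y)=g_0(\pi x,\pi y),$$

where $\pi:X\to\mathbf R^n$ is a continuous linear surjection and $g_0$ is a Lipschitz skew saddle function on $\mathbf R^n$.

We now prove the insertion theorem. Formula (2.5) below is a mixed-strategy variant of the inf-sup regularization of saddle functions [15]. The passage from (i) to (ii) follows the successive approximation used for Edwards' separation theorem; see [16].

**Theorem 2.1** *Let $K$ be bounded. Let $u:K\times K\to[-\infty,\infty)$ be jointly weakly upper semicontinuous and convex in its second variable, with $u(x,y)+u(y,x)\le0$ for all $x,y\in K$. Then:*

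(i) *for every $\varepsilon>0$ there is a cylindrical skew saddle function $g$ with $g\ge u-\varepsilon$ on $K\times K$;*

(ii) *there is a skew saddle function $H\ge u$ on $K$ that is a uniform limit on $K\times K$ of cylindrical ones. In particular, $H$ is weakly continuous.*

*Proof* Give $K$ its weak topology, in which it is compact.

(i) We have $u\le m$ for some $m>0$. Replacing $u$ by $\max\{u,-m\}$ preserves the hypotheses, so we may assume $|u|\le m$. By Lemma 2.5 there is a continuous $w_0$ with $u(x,y)\le w_0(x,y)\le-u(y,x)$. Then

$$w(x,y)=\tfrac12\big(w_0(x,y)-w_0(y,x)\big)$$

is continuous and antisymmetric, $w\ge u$, and $|w|\le m$.

Let $\mathcal P$ be the weak\* compact convex set of Radon probability measures on $K$. The barycenter map $\nu\mapsto\bar\nu\in K$ is affine and continuous. We claim that

$$u(x,\bar\nu)\le\int w(x,\cdot)\,d\nu\quad\text{for }x\in K,\ \nu\in\mathcal P.\tag{2.4}$$

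Given $\eta>0$, cover $K$ by finitely many closed convex subsets on which $w(x,\cdot)$ oscillates by at most $\eta$. Write $\nu=\sum\lambda_i\nu_i$ as a convex combination of probability measures, each carried by one of these sets. That set also contains $\bar\nu_i$. Hence

$$u(x,\bar\nu)\le\sum\lambda_iu(x,\bar\nu_i)\le\sum\lambda_iw(x,\bar\nu_i)\le\int w(x,\cdot)\,d\nu+\eta,$$

which proves (2.4).

The integral in (2.4) is jointly continuous in $(x,\nu)$. Therefore the set

$$Z=\Big\{(x,y,\nu)\in K\times K\times\mathcal P:\ u(x,y)-\int w(x,\cdot)\,d\nu\ge\varepsilon\Big\}$$

is compact. By (2.4), its image under $(x,y,\nu)\mapsto y-\bar\nu$ is a weakly compact set not containing $0$. Finitely many half-spaces $\{h:\langle h,c_j\rangle>2m\}$ cover this image. Put $p(h)=\sum_j|\langle h,c_j\rangle|$, so that $p(y-\bar\nu)>2m$ on $Z$.

For $x,y\in X$ define

$$g(x,y)=\max_{\mu\in\mathcal P}\min_{\nu\in\mathcal P}\Big[\iint w(x',y')\,d\mu(x')\,d\nu(y')-p(x-\bar\mu)+p(y-\bar\nu)\Big].\tag{2.5}$$

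The bracket is continuous and concave in $\mu$, and continuous and convex in $\nu$. By the minimax theorem [17], the maximum and the minimum can be interchanged. Together with the antisymmetry of $w$, this gives $g(y,x)=-g(x,y)$.

The maximum of the bracket over $\mu$ is jointly convex in $(y,\nu)$, so $g(x,\cdot)$ is convex. Moreover,

$$|g(x,y)-g(x',y')|\le p(x-x')+p(y-y').$$

Thus $g$ factors through the finite-dimensional space $X/\ker p$ and is a cylindrical skew saddle function.

For $x,y\in K$, taking $\mu$ to be the point mass at $x$ gives

$$g(x,y)\ge\min_{\nu\in\mathcal P}\Big[\int w(x,\cdot)\,d\nu+p(y-\bar\nu)\Big].$$

If $(x,y,\nu)\in Z$, the last bracket is at least $m\ge u(x,y)$. Otherwise it exceeds $u(x,y)-\varepsilon$. This proves (i).

(ii) Put $u_0=u$. Given $u_n$ satisfying the hypotheses, use (i) to choose $g_n\ge u_n-2^{-n}$, and put

$$u_{n+1}=\max\{u_n,\ g_n-2^{-n}\}.$$

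This function is upper semicontinuous and convex in its second variable. Since

$$u_n(x,y)+g_n(y,x)-2^{-n}=u_n(x,y)-g_n(x,y)-2^{-n}\le0,$$

it also satisfies $u_{n+1}(x,y)+u_{n+1}(y,x)\le0$. So the induction continues.

We have $g_{n+1}\ge g_n-3\cdot2^{-n-1}$ on $K\times K$. By antisymmetry, $|g_{n+1}-g_n|\le3\cdot2^{-n-1}$ there. Hence $(g_n)$ converges uniformly on $K\times K$ to a skew saddle function $H$. Since $g_n\ge u-2^{-n}$, we get $H\ge u$. □

## 3 Main results

We begin with bounded constraint sets.

**Theorem 3.1** *Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach space $X$, and let $A$ be maximal monotone with $\operatorname{dom}A\subset K$. The following are equivalent:*

(a) *$A=A_\xi$ for some admissible $\xi$ on $K$.*

(b) *For every $\varepsilon>0$ there is a finite set $\Lambda\subset X^*$ such that $\min_{c\in\Lambda}\Phi_A(x,c)\le\varepsilon$ for all $x\in K$.*

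(c) *The function $\Phi_A(\cdot,c)$ is finite and weakly continuous on $K$ for every $c\in X^*$, and $\inf_c\Phi_A(x,c)=0$ for every $x\in K$.*

(d) *$A=A[H]$ for a skew saddle function $H$ on $K$ that is a uniform limit on $K\times K$ of cylindrical ones.*

*Proof* Write $\Phi=\Phi_A$ and $u=u_A$. If (d) holds, then $\xi(y,x)=H(x,y)$ gives (a). If (c) holds, the relatively weakly open sets $\{x\in K:\Phi(x,c)<\varepsilon\}$ cover $K$, and compactness gives (b).

Assume (a). Given $x\in K$, choose $c\in\partial_{\varepsilon/2}F_\xi(x)$. The function

$$x'\mapsto\max_{y\in K}\big[\langle y-x',c\rangle-F_\xi(x',y)\big]$$

is weakly continuous on $K$ and is at most $\varepsilon/2$ at $x$. Hence $c\in\partial_\varepsilon F_\xi(x')$ for all $x'$ in a relative weak neighborhood of $x$. Lemma 2.3(ii) and compactness give (b).

It remains to derive (c) and (d) from (b). We check that $u$ satisfies the hypotheses of Theorem 2.1.

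*Step 1: monotonicity.* Given $x,y\in K$ and $\varepsilon>0$, choose $c$ with $\Phi(\frac{x+y}2,c)\le\varepsilon$. Taking $t=\frac12$ in (2.3), we get

$$u(x,y)\le\langle y-x,c\rangle+2\varepsilon,\qquad u(y,x)\le\langle x-y,c\rangle+2\varepsilon.$$

Thus $u<\infty$ and $u(x,y)+u(y,x)\le0$.

*Step 2: convexity.* Let $y=\lambda_1y_1+\lambda_2y_2$ be a convex combination in $K$ with $\lambda_i>0$. Put $h_i=y_i-x$ and $h=y-x$. Fix $t_i\in(0,1]$ and $d_i\in X^*$ with

$$\delta_i=\Phi(x+t_ih_i,d_i)<\infty.$$

Put $\theta=\sum\lambda_i/t_i\ge1$. For $0<s<1/\theta$ and $\varepsilon>0$, choose $c$ with $\Phi(x+sh,c)\le\varepsilon$. By Lemma 2.3(i),

$$\langle t_ih_i-sh,\ c-d_i\rangle\le(\sqrt\varepsilon+\sqrt{\delta_i})^2.$$

Multiplying by $\lambda_i/t_i$ and adding, we obtain

$$(1-s\theta)\langle h,c\rangle\le\sum_i\lambda_i\Big[\langle h_i,d_i\rangle-\frac s{t_i}\langle h,d_i\rangle+\frac{(\sqrt\varepsilon+\sqrt{\delta_i})^2}{t_i}\Big].$$

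Combine this with $u(x,y)\le\langle h,c\rangle+\varepsilon/s$. Letting $\varepsilon\to0$ and then $s\to0$ gives

$$u(x,y)\le\sum_i\lambda_i\Big[\langle h_i,d_i\rangle+\frac{\delta_i}{t_i}\Big].$$

Taking infima over $(t_i,d_i)$ shows that $u(x,\cdot)$ is convex.

*Step 3: upper semicontinuity.* Let a net $(x^\alpha,y^\alpha)$ converge weakly to $(x,y)$ in $K\times K$, with $u(x^\alpha,y^\alpha)\ge r$. Fix $t\in(0,1]$ and $d\in X^*$ with $\delta=\Phi(x_t,d)<\infty$. Fix also $s\in(0,t)$ and $\varepsilon>0$.

The set $\Lambda$ in (b) is finite. So, along a subnet, one and the same $c$ satisfies

$$\Phi\big(x^\alpha+s(y^\alpha-x^\alpha),c\big)\le\varepsilon.$$

Along this subnet $r\le\langle y^\alpha-x^\alpha,c\rangle+\varepsilon/s$. Passing to the limit, and using the weak lower semicontinuity of $\Phi(\cdot,c)$, we get

$$r\le\langle y-x,c\rangle+\frac\varepsilon s,\qquad\Phi(x_s,c)\le\varepsilon.$$

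Lemma 2.3(i), applied to $(x_s,c)$ and $(x_t,d)$, now yields

$$r\le\langle y-x,d\rangle+\frac{(\sqrt\varepsilon+\sqrt\delta)^2}{t-s}+\frac\varepsilon s.$$

Let $\varepsilon\to0$, then $s\to0$, and take the infimum over $(t,d)$. We obtain $r\le u(x,y)$.

*Step 4: conclusion.* If $(x,a)\in A$, then $\Phi(x_t,c)\ge t\langle y-x,a-c\rangle$ by (2.1). Hence

$$u(x,y)\ge\langle y-x,a\rangle\quad\text{for }(x,a)\in A,\ y\in K.\tag{3.1}$$

Let $H\ge u$ be given by Theorem 2.1(ii). By (3.1), $A$ is contained in the monotone operator $A[H]$. Maximality gives (d).

Taking $t=1$ in (2.3) shows that $u(z,y)-\langle y-z,c\rangle\le\Phi(y,c)$ for $y,z\in K$. Together with (3.1), this gives

$$\Phi(y,c)=\sup_{z\in K}\big[u(z,y)-\langle y-z,c\rangle\big]\quad\text{for }y\in K.$$

By Steps 1 and 3 and compactness, the right side is finite and weakly upper semicontinuous in $y$. The left side is weakly lower semicontinuous. The remaining assertion of (c) is immediate from (b). □

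On the whole space the criterion concerns $A$ itself rather than its enlargements. Part (ii) below covers the nonsequential reading of weak continuity.

**Theorem 3.2** *Let $A$ be a maximal monotone operator on a real reflexive Banach space $X$, and let $K=X$.*

(i) *$A=A_\xi$ for some admissible $\xi$ if and only if $\operatorname{dom}A=X$ and $A$ is compact.*

(ii) *$A=A_\xi$ for some admissible $\xi$ that is continuous for the weak topology of the whole of $X\times X$ if and only if $\operatorname{dom}A=X$ and the range of $A$ lies in a finite-dimensional subspace.*

*In both cases one can take $\xi(y,x)=H(x,y)$, where $H$ is a skew saddle function.*

*Proof* (i) Let $A=A_\xi$ and $F=F_\xi$. Each $F(x,\cdot)$ is convex and continuous, so $\operatorname{dom}A=X$. Fix $R>0$. For $x\in B_R$, $a\in Ax$ and $h\in B_1$, we have

$$\langle h,a\rangle\le F(x,x+h).$$

On $B_{R+1}\times B_{R+1}$, the function $F$ is bounded and uniformly weakly continuous, and it vanishes on the diagonal. Thus $A(B_R)$ is bounded. Also, for each $\varepsilon>0$ there is a finite-dimensional subspace $E\subset X^*$ such that $F(x,x+h)\le\varepsilon$ whenever $x\in B_R$ and $h\in B_1$ is annihilated by $E$. By the Hahn–Banach theorem, $\operatorname{dist}(a,E)\le\varepsilon$ for all $a\in A(B_R)$. Hence $A(B_R)$ is relatively compact.

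Conversely, let $\operatorname{dom}A=X$. Following Krauss [6], define

$$F_0(x,y)=\sup\sum_i\lambda_i\langle y-z_i,a_i\rangle,$$

where the supremum is over finite convex combinations with $(z_i,a_i)\in A$ and $\sum\lambda_iz_i=x$. This function is concave in $x$ and convex in $y$, and $F_0(x,y)\ge\langle y-x,a\rangle$ for $a\in Ax$.

If also $y=\sum\mu_jw_j$ is a convex combination with $(w_j,b_j)\in A$, then

$$\sum_i\lambda_i\langle y-z_i,a_i\rangle+\sum_j\mu_j\langle x-w_j,b_j\rangle=\sum_{i,j}\lambda_i\mu_j\langle w_j-z_i,a_i-b_j\rangle\le0.$$

So $F_0$ is finite and $F_0(x,y)+F_0(y,x)\le0$. Therefore $H(x,y)=\frac12(F_0(x,y)-F_0(y,x))$ is a skew saddle function satisfying

$$\langle y-x,a\rangle\le H(x,y)\le\langle y-x,b\rangle\quad\text{for }a\in Ax,\ b\in Ay.\tag{3.2}$$

By maximality, $A=A[H]$.

We show that $H$ is weakly continuous when $A$ is compact. Fix $R>0$ and $t\ge1$, and let $m=\sup\{\|a\|:a\in A(B_{3R})\}$. Since $A(B_{R+2Rt})$ is relatively compact, the set

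$$W=\{h\in B_{2R}:|\langle h,c\rangle|\le1/t\text{ for all }c\in A(B_{R+2Rt})\}$$

is a relative weak neighborhood of $0$ in $B_{2R}$.

Let $x,y\in B_R$ and $h\in W$. Choose $b\in A(y+th)$ and $d\in A(2y-x)$. Monotonicity gives $\langle th-(y-x),b-d\rangle\ge0$, so

$$\langle y-x,b\rangle\le\langle y-x,d\rangle+2\le2Rm+2.$$

By (3.2), $H(x,y+th)\le2Rm+3$ and $H(x,y)\ge-2Rm$. Convexity now gives

$$H(x,y+h)-H(x,y)\le\frac{4Rm+3}t.$$

Here $m$ does not depend on $t$, and $W=-W$. So the functions $H(x,\cdot)$, $x\in B_R$, are weakly equicontinuous on $B_R$. By antisymmetry, $H$ is jointly weakly continuous on $B_R\times B_R$.

(ii) Suppose that $A=A_\xi$ and that $\xi$ is continuous for the weak topology. By (i), $\operatorname{dom}A=X$. There are a closed subspace $N$ of finite codimension and $r>0$ such that $F_\xi\le1$ on $(N+B_r)\times(N+B_r)$.

If $v\in N$ and $a\in Av$, then $\langle h,a\rangle\le1$ for all $h\in N+B_r$. Hence $a\in N^\perp$ and $\|a\|\le1/r$. For any $(z,b)\in A$, monotonicity gives

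$$\langle v,b\rangle\le\langle z,b-a\rangle\le\|z\|(\|b\|+1/r).$$

As $v\in N$ is arbitrary, $b$ belongs to the finite-dimensional space $N^\perp$.

Conversely, let $\operatorname{dom}A=X$, and let the range of $A$ lie in $N^\perp$ for such a subspace $N$. By maximality, $A(z+v)=Az$ for $v\in N$. Thus $F_0$ and $H$ depend only on the classes of $x$ and $y$ in $X/N$. A finite saddle function on a product of finite-dimensional spaces is continuous ([18], Theorem 35.1). Hence $H$ is continuous for the weak topology. □

The graph of a maximal monotone operator is sequentially closed for weak convergence in $X$ and norm convergence in $X^*$. So, by Theorem 3.2(i), the single-valued operators $A_\xi$ on $X$ are exactly the completely continuous monotone mappings.

Next we approximate these mappings. A *finite-dimensional monotone mapping* is one of the form $\pi^*M\pi$, where $\pi:X\to\mathbf R^n$ is a continuous linear surjection and $M:\mathbf R^n\to\mathbf R^n$ is monotone, Lipschitz and of class $C^\infty$.

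**Theorem 3.3** *Let $X$ be a real reflexive Banach space, and let $S:X\to X^*$ be monotone and completely continuous.*

(i) *For all $R,\varepsilon>0$ there is a finite-dimensional monotone mapping $\widetilde S$ with $\|\widetilde Sx-Sx\|\le\varepsilon$ for $x\in B_R$.*

(ii) *Let $S$ be linear. Then $S$ is a uniform limit on $B_1$ of finite-dimensional monotone mappings with a common Lipschitz constant on $B_1$ if and only if $S$ is a norm limit of finite-rank linear operators.*

*Proof* (i) Put $K=B_{R+2}$. On $K$, the mapping $S$ is uniformly continuous from the weak topology to the norm topology, and hence from norm to norm. Choose $r\in(0,1]$ such that $\|Sx-Sx'\|\le\varepsilon/2$ for $x,x'\in K$ with $\|x-x'\|\le2r$.

Apply Theorem 2.1(i) to $u(x,y)=\langle y-x,Sx\rangle$, with $r\varepsilon/2$ in place of $\varepsilon$. By antisymmetry, the resulting function $g(x,y)=g_0(\pi x,\pi y)$ satisfies

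$$g(x,y)\le\langle y-x,Sy\rangle+\frac{r\varepsilon}2\quad\text{for }x,y\in K.$$

The operator $A[g_0]$ on $\mathbf R^n$ is monotone and everywhere defined, with bounded range and closed graph. Let $M_0$ be a Borel selection of it. For $x\in B_R$, $x'\in x+B_r$ and $h\in B_r$,

$$\langle h,\pi^*M_0(\pi x')\rangle\le g(x',x'+h)\le\langle h,S(x'+h)\rangle+\frac{r\varepsilon}2\le\langle h,Sx\rangle+r\varepsilon.$$

Hence $\|\pi^*M_0(\pi x')-Sx\|\le\varepsilon$.

Let $M$ be the convolution of $M_0$ with a smooth probability density supported in $\pi(B_r)$. Then $M$ is monotone, Lipschitz and smooth. Averaging the last estimate gives $\|\pi^*M(\pi x)-Sx\|\le\varepsilon$ on $B_R$.

(ii) Let $S_k\to S$ uniformly on $B_1$, where the $S_k$ are finite-dimensional monotone mappings that are $L$-Lipschitz on $B_1$. Given a finite-dimensional subspace $E\subset X$, choose a smooth probability density $\rho$ on $E$ with compact support in the open unit ball. Put

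$$T_{k,E}=\int_EDS_k(e)\,\rho(e)\,de.$$

This operator has finite rank and norm at most $L$. For $h\in E$, integration by parts gives

$$T_{k,E}h=-\int_ES_k(e)\,\partial_h\rho(e)\,de\longrightarrow Sh.$$

Let $\Theta$ be a continuous linear functional on the compact operators that vanishes on those of finite rank. Represent it as in Lemma 2.6, and take $E=\operatorname{span}\{x_1,\dots,x_m\}$. Since $\Theta(S)=\Theta(S-T_{k,E})$, letting $k\to\infty$ gives

$$|\Theta(S)|\le(L+\|S\|)\sum_{i>m}\|x_i\|\|y_i\|.$$

Thus $\Theta(S)=0$. By the Hahn–Banach theorem, $S$ is a norm limit of finite-rank operators.

Conversely, let $T_k\to S$ in norm, with $T_k$ of finite rank, and identify $X^{**}$ with $X$. The operator $P=\frac12(S+S^*)$ is compact, symmetric and positive. Write $P=V^*V$, where $V$ is the canonical map from $X$ into the Hilbert space defined by the form $\langle y,Px\rangle$. Since $\|Vx\|^2=\langle x,Px\rangle$, the operator $V$ takes weakly null sequences to norm null ones, and so it is compact.

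Choose finite-rank orthogonal projections $\Pi_k$ with $\Pi_kV\to V$ in norm. The operators

$$V^*\Pi_kV+\tfrac12(T_k-T_k^*)$$

are monotone and converge to $S$ in norm. The bilinear form of each depends on finitely many functionals. So each has the form $\pi^*M\pi$, with $M$ linear and monotone. □

**Remark 3.1** The Lipschitz constants in (i) cannot always be kept bounded. By Alexander [19], for $2<p<\infty$ some closed subspace $Z\subset\ell_p$ carries a compact operator $T$ that is not a norm limit of finite-rank operators. On $X=Z\oplus_2Z^*$, the operator

$$S(z,z^*)=(-T^*z^*,Tz)$$

is compact, satisfies $\langle x,Sx\rangle=0$, and is not such a limit either. By Theorem 3.3, it is a uniform limit on $B_1$ of finite-dimensional monotone mappings, but their Lipschitz constants must tend to infinity.

We now return to the data of [2]. The term $\xi$ can always be absorbed into $G$, because $G+F_\xi$ satisfies Assumption 2.1 whenever $G$ does. The first corollary settles the converse on bounded sets.

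**Corollary 3.1** *Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach space. The following are equivalent:*

(a) *For every $G$ satisfying Assumption 2.1, there is an admissible $\xi$ on $K$ with $A_\xi=A[G]$.*

(b) *$K$ is the convex hull of finitely many points.*

*Proof* Assume (b), and let $A=A[G]$. By Lemmas 2.1–2.3, $A$ is maximal monotone and $\inf_c\Phi_A(x,c)=0$ on $K$. By (2.2), each $\Phi_A(\cdot,c)$ is finite on $K$. A finite lower semicontinuous convex function on a polytope is continuous [20]. So condition (c) of Theorem 3.1 holds.

Suppose that (b) fails. By the Krein–Milman theorem, $K$ has infinitely many extreme points. Let $p\in K$ be a weak accumulation point of them, and put

$$f(x)=\inf\{t>0:x-p\in t(K-p)\}.$$

This function is convex and weakly lower semicontinuous, and $0\le f\le1$ on $K$. For every extreme point $e\ne p$, we have $f(p+t(e-p))=t$ for $t\in[0,1]$. The bifunction $G(x,y)=f(y)-f(x)$ satisfies Assumption 2.1.

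If (a) held, then $A=A[G]$ would satisfy Theorem 3.1(b). Take the finite set $\Lambda$ for $\varepsilon=1/20$. Choose an extreme point $e\ne p$ such that $h=e-p$ satisfies $\langle h,c\rangle<1/2$ for all $c\in\Lambda$. Pick $c\in\Lambda$ with $\Phi_A(e,c)\le\varepsilon$, and pick $d\in\partial_\varepsilon G(p+h/2)$.

Testing $d$ at the point $p$ gives $\langle h,d\rangle\ge1-2\varepsilon$. Lemma 2.3 gives $\frac12\langle h,d-c\rangle\le4\varepsilon$. Therefore $\langle h,c\rangle\ge1-10\varepsilon=1/2$, a contradiction. □

The next statement holds for arbitrary $K$ and applies, in particular, to inverse strongly monotone mappings.

**Corollary 3.2** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space. Let $S:K\to X^*$ be monotone and uniformly continuous on bounded sets. Then $S+N_K=A_\xi$ for some admissible $\xi$ if and only if $F_S(x,y)=\langle y-x,Sx\rangle$ is jointly weakly continuous. If $K$ has an interior point, this holds if and only if $S$ is completely continuous.*

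*Proof* If $F_S$ is weakly continuous, take $\xi(y,x)=F_S(x,y)$. Conversely, if $S+N_K=A_\xi$, then

$$\langle y-x,Sx\rangle\le\frac{F_\xi(x,x_t)}t\le-\frac{F_\xi(x_t,x)}t\le\langle y-x,Sx_t\rangle.$$

So the weakly continuous functions $F_\xi(x,x_t)/t$ converge to $F_S$ uniformly on bounded sets as $t\downarrow0$.

Complete continuity of $S$ clearly makes $F_S$ weakly continuous. For the converse, let $p+B_r\subset K$. For $h\in B_r$,

$$\langle h,Sx\rangle=F_S(x,p+h)-F_S(x,p).$$

If $x_n\rightharpoonup x$ in $K$, joint continuity and the weak compactness of $B_r$ give $\sup_{h\in B_r}|\langle h,Sx_n-Sx\rangle|\to0$. □

We end with two examples. The first shows that on a bounded set $A_\xi$ need not have a bounded selection. It also shows that a subdifferential can be of the form $A_\xi$ even though its potential is unbounded.

**Example 3.1** Let $K=[0,1]$. Put $f(x)=\log\log\frac e{1-x}$ on $[0,1)$ and $f=+\infty$ elsewhere. This function is convex and lower semicontinuous. For $A=\partial f$,

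$$\Phi_A(1,c)=\sup_{0\le z<1}\Big[\frac1{\log(e/(1-z))}-c(1-z)\Big]\longrightarrow0\quad\text{as }c\to+\infty.$$

All other points of $K$ lie in $\operatorname{dom}A$. As in the proof of Corollary 3.1, condition (c) of Theorem 3.1 follows. Hence $A=A_\xi$ for an admissible $\xi$ that is continuous on the closed square.

The second example shows that Theorems 3.1 and 3.2 do not carry over to all closed convex sets.

**Example 3.2** Let $D\subset\mathbf R^2$ be the closed unit disc, let $X=\mathbf R^2\oplus_2\ell_2$, and let $K=D\times\ell_2$. Say that an admissible $\xi$ on $K'\subset K$ *represents* $S$ if $Sx\in A_\xi x$ for all $x\in K'$. We construct a compact monotone mapping $S:K\to X$ that is represented on every nonempty bounded closed convex $K'\subset K$, but not on $K$.

Choose distinct unit vectors $p_n\to p$ in $\mathbf R^2$, with $p_n\ne p$. Choose $\delta_n\in(0,\frac12)$ so that the caps

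$$C_n=\{w\in D:1-w\cdot p_n\le2\delta_n\}$$

are pairwise disjoint and do not contain $p$. Let $(e_n)$ be the standard basis of $\ell_2$. For $x=(w,\tau)\in K$, put $r_n(x)=1-w\cdot p_n\ge0$ and $q_n(x)=1+|\tau_n|/n$, and define

$$S_nx=\begin{cases}\big(q_n(x)p_n,\ n^{-1}r_n(x)\operatorname{sgn}(\tau_n)e_n\big)&\text{if }r_n(x)<\delta_nq_n(x),\\0&\text{otherwise.}\end{cases}$$

In the first case we call $n$ *active* at $x$.

If $n$ is active at $x$, the convexity of $q_n$ gives

$$\langle y-x,S_nx\rangle\le r_n(x)q_n(y)-q_n(x)r_n(y)\quad\text{for }y\in K.$$

The right side is antisymmetric in $(x,y)$, and it is negative when $n$ is not active at $y$. Hence $S_n$ is monotone.

If $\|\tau\|\le R$ and $n\ge R$ is active at $x$, then $w\in C_n$. So at most one such $n$ is active. The corresponding value $S_nx$ lies in the compact set

$$\{(v,se_k):|v|\le2,\ |s|\le1/k,\ k\ge1\}.$$

Each of the finitely many $S_n$ with $n<R$ has finite-dimensional range and is bounded on bounded sets. Therefore $S=\sum_nS_n$ is well defined, monotone and compact.

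Let $K'\subset K$ be nonempty, bounded, closed and convex, and let $A$ be a maximal monotone extension of $S|_{K'}+N_{K'}$. If $(x,c)\in A$ and $z$ is the nearest point of $K'$ to $x$, then

$$\langle x-z,\ c-Sz-t(x-z)\rangle\ge0\quad\text{for all }t>0.$$

Thus $x=z$, and so $\operatorname{dom}A\subset K'$. By (2.2), $\Phi_A(x,c)\le\|c-Sx\|\operatorname{diam}K'$ for $x\in K'$. Since $S(K')$ is relatively compact, Theorem 3.1(b) holds. Hence $S$ is represented on $K'$.

Suppose that $\xi$ represents $S$ on $K$, and let $F=F_\xi$. Put

$$x=(p,0),\qquad x^n=(p_n,0),\qquad z_n^\pm=(0,\pm n\delta_n^{-1}e_n).$$

Since $Sx=0$, we have $F(x,0)\ge0$. Only $n$ is active at $z_n^\pm$, and $Sz_n^\pm=((1+\delta_n^{-1})p_n,\pm e_n/n)$. Consequently,

$$F(x^n,z_n^\pm)\le-F(z_n^\pm,x^n)\le\langle z_n^\pm-x^n,Sz_n^\pm\rangle=-1.$$

The origin is the midpoint of $z_n^+$ and $z_n^-$, so convexity gives $F(x^n,0)\le-1$. Since $x^n\to x$ in norm, this contradicts the continuity of $F$.

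## 4 Conclusion

In a reflexive Banach space, we have identified the operators that the skew-symmetric term of GEP (1.1) can generate when the constraint set is bounded or is the whole space. On a bounded set they are described by a finiteness condition on their enlargements. On the whole space they are the everywhere defined compact maximal monotone operators. In these two settings $\xi$ can be taken to satisfy (1.2) with equality, without changing solutions or resolvents. The insertion theorem behind the bounded case also gives finite-dimensional monotone approximations of completely continuous monotone mappings, without the approximation property. For other unbounded sets we have a criterion when the mapping is uniformly continuous on bounded sets. A criterion for arbitrary maximal monotone operators on such sets remains open, and Example 3.2 shows that representability on bounded subsets is not enough.
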